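# A Least-Squares Proof of the Stratified Generalization Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sargsyan's stratified certificate bounds the error of a product of two approximate group representations that nearly agree on a finite overlap. Its substantive step is to align the overlaps by a unitary close to the identity. The standard proof of this step uses polar decomposition, functional calculus, and a singular-value estimate. We give a proof that uses only compactness of the unitary group and diagonalization of a unitary matrix. We take the least-squares fit between the two overlap tables and compare it with another unitary, one eigenvector at a time. Comparison with the identity shows that the fit is small. Comparison with its own translates shows that it aligns the tables exactly. This proves the full certificate, with half the alignment term and with the overlap tolerance raised from $1$ to $\sqrt2$. The identity that starts the proof also gives the quaternion loss four and the lower bound $2(d-r_{\max})$, the latter for every finite overlap and without character theory.

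## 1 Introduction

Suppose two modules represent the subgroups $\langle i\rangle$ and $\langle j\rangle$ of the quaternion group $Q_8$ by $2\times2$ unitary matrices. Suppose also that they send the shared element $-1$ to the same matrix, and that this matrix is not $-I_2$. Each module is then flawless on its own, yet their cross products have mean squared error four against a faithful target. Sargsyan [10] established this gap and proved a general certificate [10, Theorem 7] that carries such gaps over to modules whose laws hold only approximately. We give a more elementary proof of that theorem.

**Setup.** The certificate starts from exact representations of two finite groups $A$ and $B$ that are close on $C=A\cap B$. A small change of basis must make them equal there. After that, the pair defines a representation of $A*_CB$, and the error bounds are triangle inequalities. All the difficulty lies in finding the change of basis.

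**Mechanism.** Let $\sigma_1,\sigma_2$ be the two restrictions to $C$, and choose a unitary $u$ minimizing
$$\sum_{c\in C}\|\sigma_1(c)-\sigma_2(c)u\|_F^2 .$$
Changing the phase of $u$ along one line cannot improve the fit. For any unitary $w$, this determines the eigenvalue of $w^*u$ on each of its eigenvectors. We use the observation twice. With $w=I_d$, it puts all eigenvalues of $u$ near $1$. With $w=\sigma_2(h)u\sigma_1(h)^*$, which fits equally well, it makes all eigenvalues of $w^*u$ equal to $1$. The resulting equation $w=u$ is exact alignment.

**Related work.** The shortest earlier proof that we know averages to obtain an intertwiner, takes its polar factor, shows by functional calculus that this factor still intertwines, and bounds it through singular values. This is the proof in [10, Appendix B]. The method appears in Burger, Ozawa, and Thom [2, Proposition 4.4 and Lemma 4.5], who attribute rigidity for amenable groups to Johnson. Gowers and Hatami [5, Theorem 7.3] give a Schatten-norm counterpart, and Gerasimova and Shchepin [4, Section 3] use alignment to prove stability of amalgams over finite subgroups.

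A second approach obtains the conjugating element as an invariant center of an orbit, an idea going back to Grove and Karcher [6]. Miglioli [8, 9] develops it for unitary groups through geodesic convexity. His radius $\pi/2$ corresponds to our tolerance $\sqrt2$, and our distance bound is implicit in his construction. We therefore claim no priority for the constants.

Our proof borrows the invariant-center idea but needs no geodesics. Its other ingredients are also classical. The fit is a Procrustes problem [11], whose solution is a polar factor [3]. Relations between the phases of a matrix and the spectrum of its unitary factor go back to Horn and Steinberg [7] and Berberian [1]. None of these results is assumed below.

**Contributions.**

**1. Alignment from one comparison.** A single eigenvector identity gives both exactness and smallness of the alignment. The full certificate follows (Section 3).

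**2. Separation from the same average.** The quaternion gap and the general lower bound follow from the same expansion of a square (Sections 4–5). A rank bound replaces the spectral projectors, character orthogonality, and nuclear norm of [10, Appendix E].

Complete proofs are in Appendices A–D. The main theorem needs only A and B.

## 2 Setup and Definitions

We keep the notation of [10]. Let $A,B\le G$ be finite subgroups generating $G$, and let $C=A\cap B$. The amalgam $\widetilde G=A*_CB$ is the group generated by the elements of $A$ and $B$, subject to their two multiplication tables and the identification of the two copies of $C$. We write $\|\cdot\|_{\mathrm{op}}$ for the operator norm, $\|\cdot\|_F$ for the unnormalized Frobenius norm, and $\mathbb E_c$ for the uniform average over $C$. All representations take values in $\mathrm U(d)$.

**Definition 1** (Local operators and corrections). For $H=A,B$, let $F_H:H\to\mathrm U(d)$ be a map and let $\widehat\rho_H$ be a representation of $H$, called its correction. Put
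$$\alpha_H=\max_{h\in H}\|F_H(h)-\widehat\rho_H(h)\|_{\mathrm{op}},\qquad S(a,b)=F_A(a)F_B(b).$$

As in [10, Theorem 7], the corrections are part of the given data.

**Definition 2** (Type, loss, and separation). The overlap type $\sigma(\rho)$ of a representation of $\widetilde G$ is the unitary conjugacy class of $\rho|_C$. Given a target representation $\rho_t$ of $G$, a distribution $\mu$ on $A\times B$, and an output $Z:A\times B\to\mathbb C^{d\times d}$, put
$$\mathcal L(Z)=\mathbb E_\mu\|Z(a,b)-\rho_t(ab)\|_F^2,\qquad c_{\rho_t}(\sigma;\mu)=\inf_{\sigma(\rho)=\sigma}\mathbb E_\mu\|\rho(ab)-\rho_t(ab)\|_F^2 .$$

**Definition 3** (Overlap average). For representations $\sigma_1,\sigma_2$ of $C$, put $T=\mathbb E_c\,\sigma_2(c)^*\sigma_1(c)$.

As an average of unitaries, $T$ has operator norm at most one. Substituting $ch$ for $c$ gives
$$\sigma_2(h)^*\,T\,\sigma_1(h)=T\qquad(h\in C).\tag{1}$$
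Expanding a square gives, for any $d\times k$ matrices $P$ and $Q$,
$$\mathbb E_c\|\sigma_1(c)P-\sigma_2(c)Q\|_F^2=\|P\|_F^2+\|Q\|_F^2-2\operatorname{Re}\operatorname{tr}(Q^*TP).\tag{2}$$
In particular, the least-squares fit of the introduction maximizes $\operatorname{Re}\operatorname{tr}(u^*T)$.

## 3 The Stratified Generalization Certificate

### 3.1 Alignment by least squares

**Lemma 4** (Least-squares alignment). *Let $\sigma_1,\sigma_2$ be representations of $C$ with $\tau=\max_c\|\sigma_1(c)-\sigma_2(c)\|_{\mathrm{op}}<\sqrt2$. Then every maximizer $u\in\mathrm U(d)$ of $\operatorname{Re}\operatorname{tr}(u^*T)$ satisfies*
$$\|u-I_d\|_{\mathrm{op}}\le\tau,\qquad u\sigma_1(h)u^*=\sigma_2(h)\quad(h\in C).$$

A maximizer exists because $\mathrm U(d)$ is compact. Appendix A proves the lemma.

### 3.2 Main theorem

**Theorem 5** (Stratified certificate). *Assume*
$$\tau=\max_{c\in C}\|\widehat\rho_A(c)-\widehat\rho_B(c)\|_{\mathrm{op}}<\sqrt2 .$$

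***Alignment.*** *There is a unitary $u$ with $u\widehat\rho_Au^*=\widehat\rho_B$ on $C$, and it can be chosen within operator distance $\tau$ of $I_d$.*

*For any aligning unitary $u$, put $\ell=\|u-I_d\|_{\mathrm{op}}$ and $\delta=\alpha_A+\alpha_B+2\ell$. The choice above thus has $\delta\le\alpha_A+\alpha_B+2\tau$.*

***Construction.*** *Exactly one representation $\widetilde\rho$ of $\widetilde G$ extends $u\widehat\rho_Au^*$ and $\widehat\rho_B$. Its predictor $\widehat y(a,b)=\widetilde\rho(ab)$ satisfies*
$$\max_{a,b}\|S(a,b)-\widehat y(a,b)\|_{\mathrm{op}}\le\delta.\tag{3}$$

***Target comparison.*** *Put $\sigma_F=\sigma(\widetilde\rho)$ and $\eta_H=\max_{h\in H}\|F_H(h)-\rho_t(h)\|_{\mathrm{op}}$. Every output $Z$, with $\kappa=(\mathbb E_\mu\|Z-S\|_F^2)^{1/2}$, satisfies*
$$\Big[\sqrt{c_{\rho_t}(\sigma_F;\mu)}-\sqrt d\,\delta-\kappa\Big]_+^2\;\le\;\mathcal L(Z)\;\le\;\Big[\sqrt d\,(\eta_A+\eta_B)+\kappa\Big]^2,\tag{4}$$
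*where $[x]_+=\max(x,0)$. When $Z=S$, the term $\kappa$ vanishes.*

This contains [10, Theorem 7], which assumes $\tau<1$ and uses an aligning unitary with $\ell\le2\tau$, so that $\delta\le\alpha_A+\alpha_B+4\tau$. Theorem 5 shows that such a unitary exists and proves (3) and (4) for every choice of it.

**Corollary 6** (A sufficient condition). *Let $\zeta=\max_{c\in C}\|F_A(c)-F_B(c)\|_{\mathrm{op}}$. If $\zeta+\alpha_A+\alpha_B<\sqrt2$, the certificate holds with $\delta\le3(\alpha_A+\alpha_B)+2\zeta$.*

The corresponding bound in [10, Corollary 8] is $5(\alpha_A+\alpha_B)+4\zeta$.

**Proof sketch.** **Why the predictor exists.** The least-squares fit makes the two tables agree on $C$. They then satisfy all the defining relations of $\widetilde G$.

**Why the bounds hold.** The predictor is the product $u\,\widehat\rho_A(a)\,u^*\,\widehat\rho_B(b)$. Replacing its four factors by $I_d$, $F_A(a)$, $I_d$, $F_B(b)$ costs at most $\delta$. Each side of (4) is then one triangle inequality. This part of the argument is Sargsyan's, in condensed form. Appendix B gives the details.

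## 4 The Exact Quaternion Separation

To apply the certificate, one needs the separation. Identity (2) supplies it when $\sigma_1$ comes from the predictor and $\sigma_2$ from the target. We first recover the fixed-target values of [10, Proposition 9].

**Proposition 7** (Quaternion gap). *Let $G=Q_8$, $A=\langle i\rangle$, $B=\langle j\rangle$, and $d=2$. Let $\rho_t$ be faithful and let $\mu$ be uniform on the four pairs $(\pm i,\pm j)$. Every representation $\rho$ of $\widetilde G$ with $\rho(-1)\ne-I_2$ satisfies $\mathbb E_\mu\|\rho(ab)-\rho_t(ab)\|_F^2=4$.*

Here $T$ is a projector of rank at most one, and the trace in (2) has real part zero (Appendix C). The remaining type contains the target and so has separation zero.

## 5 General Finite Overlap

Call $\mu$ an *orbit distribution* if it is the law of $(ca_0,b_0)$, where $(a_0,b_0)$ has any distribution on $A\times B$ and $c$ is independent and uniform on $C$. For two representations of $C$, let $r_{\max}$ be the largest dimension of a representation that embeds in both. For cyclic $C$, this is the number of eigenvalues, with multiplicity, that the two images of a generator share.

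**Proposition 8** (Separation lower bound). *Let $\mu$ be an orbit distribution. Any two representations $\rho_1,\rho_2$ of $\widetilde G$ satisfy*
$$\mathbb E_\mu\|\rho_1(ab)-\rho_2(ab)\|_F^2\ge2(d-r_{\max}),$$
*where $r_{\max}$ is computed from their restrictions to $C$.*

The reason is that $T$ is a contraction of rank at most $r_{\max}$ (Appendix D). Taking infima over one or both representations gives [10, Proposition 12], without its assumption that $C$ is cyclic and central.

## 6 Discussion and Conclusion

**What is simpler.** The two proofs of alignment compare as follows.

| Task | Proof in [10] | Appendix A |
|---|---|---|
| Produce $u$ | Inverse square root of $T^*T$ | Take a maximizer and vary one phase |
| Show that $u$ intertwines | Commutation of $T^*T$, then functional calculus | Identity (7) at a translate of $u$ |
| Bound $u-I_d$ | Bound $T-I_d$, the singular values, and $u-T$, then add | Identity (7) at $I_d$ |
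| Outcome | $\ell\le2\tau$ for $\tau<1$ | $\ell\le\tau$ for $\tau<\sqrt2$ |

**Scope and limitations.** The earlier proof is already short, and the saving is in prerequisites and separate estimates more than in printed length. The aligning unitary is the same in both proofs: (6) says that $u^*T$ is positive definite, so $u$ is the polar factor of $T$. Our argument never uses the formula for that factor. The certificate remains conditional on the supplied corrections, and it makes no claim about training.

## A Proof of Least-Squares Alignment

*Proof of Lemma 4.* Throughout, $v$ denotes a unit vector. Identity (2) with $P=Q=v$ gives
$$\operatorname{Re}v^*Tv\ge1-\tau^2/2>0.\tag{5}$$

Let $u$ be any maximizer. For $|z|=1$, multiplying $u^*$ on the left by the unitary $I_d+(z-1)vv^*$ adds $(z-1)\,v^*u^*Tv$ to $\operatorname{tr}(u^*T)$. This increment has nonpositive real part for every $z$, so $v^*u^*Tv$ is real and nonnegative. Thus the contraction $u^*T$ is positive semidefinite, and by (5) it has no kernel. Hence
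$$0<v^*u^*Tv\le1\qquad\text{for every maximizer }u\text{ and every }v.\tag{6}$$
Now let $w$ be unitary and let $w^*uv=\lambda v$. Then $wv=\bar\lambda uv$, so
$$v^*w^*Tv=\lambda p,\qquad\text{where }p=v^*u^*Tv\in(0,1].\tag{7}$$

*Take $w=I_d$.* By (5) and (7), each eigenvalue of $u$ has $\operatorname{Re}\lambda\ge1-\tau^2/2$, that is, $|\lambda-1|\le\tau$. Since $u$ is unitarily diagonalizable, $\|u-I_d\|_{\mathrm{op}}\le\tau$.

*Take $w=\sigma_2(h)u\sigma_1(h)^*$.* By (1), $\operatorname{tr}(w^*T)=\operatorname{tr}(u^*T)$, so $w$ is also a maximizer. By (6) the left side of (7) is positive, which forces $\lambda=1$. All eigenvalues of the unitary $w^*u$ are therefore $1$. So $w=u$, which says that $\sigma_2(h)=u\sigma_1(h)u^*$. □

## B Proof of the Certificate

*Proof of Theorem 5.* Lemma 4, applied to $\widehat\rho_A|_C$ and $\widehat\rho_B|_C$, gives the alignment. Any aligned pair assigns matrices to the generators of $\widetilde G$ that satisfy its defining relations, so it extends uniquely.

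Replacing one factor in a product of unitaries moves the product by the distance between the old and new factors. Apply this to
$$\widehat y(a,b)=u\,\widehat\rho_A(a)\,u^*\,\widehat\rho_B(b),\qquad S(a,b)=I_d\,F_A(a)\,I_d\,F_B(b),\qquad t(a,b)=\rho_t(a)\rho_t(b).$$
At every pair it gives $\|S-\widehat y\|_{\mathrm{op}}\le\ell+\alpha_A+\ell+\alpha_B=\delta$, which is (3), and $\|S-t\|_{\mathrm{op}}\le\eta_A+\eta_B$.

The seminorm $N(V)=(\mathbb E_\mu\|V\|_F^2)^{1/2}$ is at most $\sqrt d\,\max_{a,b}\|V(a,b)\|_{\mathrm{op}}$, and $\widetilde\rho$ competes in the infimum defining $c_{\rho_t}(\sigma_F;\mu)$. The triangle inequality along $\widehat y,S,Z,t$ and along $Z,S,t$ therefore gives
$$\sqrt{c_{\rho_t}(\sigma_F;\mu)}\le N(\widehat y-t)\le\sqrt d\,\delta+\kappa+\sqrt{\mathcal L(Z)},\qquad \sqrt{\mathcal L(Z)}\le\kappa+\sqrt d\,(\eta_A+\eta_B).$$
Rearranging and squaring proves (4). □

*Proof of Corollary 6.* The triangle inequality gives $\tau\le\alpha_A+\zeta+\alpha_B$. Insert this into $\delta\le\alpha_A+\alpha_B+2\tau$. □

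## C Proof of the Quaternion Separation

*Proof of Proposition 7.* The target has nonabelian image in dimension two, so it is irreducible. Schur's lemma and faithfulness give $\rho_t(-1)=-I_2$. Put $M=\rho(-1)$. The overlap average of $\sigma_1=\rho|_C$ and $\sigma_2=\rho_t|_C$ is $T=(I_2-M)/2$. This is the orthogonal projector onto the $-1$ eigenspace of $M$, and its rank is at most one.

Fix $b\in\{j,-j\}$ and put $P=\rho(i)\rho(b)$ and $Q=\rho_t(ib)$. By (2), the mean loss on the two pairs $(\pm i,b)$ is $4-2\operatorname{Re}\operatorname{tr}(Q^*TP)$. If $T=0$, this equals four.

Otherwise the range of $T$ is a line. Both $\rho(i)$ and $\rho(b)$ square to $M$, so they commute with $T$ and act on that line by $\pm\mathrm i$. Hence $TP=\pm T$. The unitary $Q$ satisfies $Q^2=-I_2$, so $Q^*=-Q$. Since $T$ is Hermitian, $\operatorname{Re}\operatorname{tr}(Q^*T)=0$, and the loss is again four. □

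## D Proof of the General Separation Bound

*Proof of Proposition 8.* Let $T$ be the overlap average of $\rho_1|_C$ and $\rho_2|_C$. By (1), it is an isomorphism from the subrepresentation $(\ker T)^\perp$ of the first onto the subrepresentation $\operatorname{im}T$ of the second. Thus $\operatorname{rank}T\le r_{\max}$.

Fix a base pair and put $P=\rho_1(a_0b_0)$ and $Q=\rho_2(a_0b_0)$. By (2), the mean loss on its orbit is $2d-2\operatorname{Re}\operatorname{tr}(Q^*TP)$. The contraction $Q^*TP$ has at most $r_{\max}$ nonzero eigenvalues, counted with multiplicity, and each has modulus at most one. The orbit loss is therefore at least $2(d-r_{\max})$. Averaging over base pairs completes the proof. □
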